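# The decision problem for hesitant fuzzy sets and hesitant fuzzy soft β-covering approximation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Six inclusion relationships have been proposed for hesitant fuzzy sets, and their propositions have so far been collected one at a time. This article determines when an algorithm can complete the collection. The laws of hesitant fuzzy sets are decidable exactly when the mean inclusion is left out. With union, intersection and the mean alone, they encode Hilbert's tenth problem over the rationals. Without the mean, they are coNP-complete if repeated membership degrees are counted and Ackermann-complete if they are not. For each of Lu's six kinds of hesitant fuzzy soft β-covering approximation spaces, the laws of the three inclusions defined by bounds are decidable in exponential time. For each of the other three inclusions, even the laws without hypotheses have no effective axiomatization. No other antisymmetric inclusion has an effective axiomatization of its laws either.

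## 1. Introduction

Rough set theory, due to Pawlak [17], describes a set by a lower and an upper approximation. Its equivalence relation has been replaced by many weaker structures, among them the fuzzy β-coverings of Ma [13]. For each new model, the first question is which classical laws remain true.

Hesitant fuzzy sets, due to Torra [20], assign several membership degrees to one object. They are usually compared by the mean score of Xia and Xu [21], and other orders are still being studied [8, 15]. Lu and Xu et al. [12] proposed six inclusion relationships. The relationships $\subset_p,\subset_a,\subset_n$ compare bounds, $\subset_s,\subset_t$ compare degrees one by one, and $\subset_m$ compares means. Lu [11] built a hesitant fuzzy soft β-covering approximation space on each of them. Both articles test classical laws individually, by a proof or a counterexample. For the approximations of hesitant fuzzy sets, [11] obtains eight groups of laws in five of the spaces, and two groups in the space based on the mean.

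It has remained unclear whether such lists can ever be completed. Harding et al. [6] gave a decision procedure for the equations of type-2 truth values, whose operations extend those of Torra. Their procedure does not concern means, lengths or approximation operators. Undecidability is known for fuzzy description logics with arithmetical connectives, such as the product and Łukasiewicz t-norms [2]. Torra's operations contain no such connective. To our knowledge, the decision problem for the six inclusions has not been studied.

This article solves that problem for *laws*, that is, statements of the form "if these inclusions hold, then that inclusion holds". A law is *pure* if it concerns union, intersection and complement. It is *rough* if it may also use the approximation operators and the empty hesitant fuzzy set. We treat both the arrays of [11, 12], in which repeated degrees are counted, and the sets of [20]. Table 1 shows the results.

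**Table 1.** The complexity of validity.

| Inclusions allowed | Pure laws, arrays | Pure laws, sets | Rough laws, arrays | Rough laws, sets |
|---|---|---|---|---|
| $p,a,n$ | coNP-complete | coNP-complete | EXPTIME-complete | EXPTIME-complete‡ |
| $p,a,n,s,t$ | coNP-complete | Ackermann-complete | $\Pi^0_1$-complete | $\Pi^0_1$-complete |
| all six | $\Pi^0_1$-complete† | $\Pi^0_1$-complete | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

The entries on rough laws hold for each of the six kinds of spaces, except that ‡ is proved for the kinds $p,a,n$. For †, we prove that invalidity is equivalent to Hilbert's tenth problem over $\mathbb Q$, and then apply the recent preprints [1, 16]. No other entry depends on those preprints.

Three of our methods have earlier sources. Arithmetic is recovered from equalities of ratios, in the spirit of von Staudt's constructions. Polynomials are encoded by multiplicities, as Ioannidis and Ramakrishnan [7] did for database queries. The exponential-time algorithm adapts the type elimination of Pratt [18].

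Section 2 gives the definitions and the known results that we use. Section 3 treats pure laws, Section 4 treats rough laws, and Section 5 draws conclusions.

## 2. Basic knowledge of hesitant fuzzy sets and decision problems

Following [11], we reserve $\sqcap$, $\sqcup$ and $\sqsubset$ for classical intersection, union and non-strict inclusion. Universes and parameter sets are finite and nonempty.

### 2.1. Reviews of hesitant fuzzy sets

**Definition 2.1.** [12, 20] A hesitant fuzzy *element* is a nonempty finite collection of numbers in $[0,1]$, called its *entries*.

(1) In the *array convention*, repeated entries are counted and $A\sqcup B$ adds multiplicities.

(2) In the *set convention*, an element is an ordinary set.

We write $|A|$, $A^-$ and $A^+$ for the length, the least entry and the greatest entry of $A$. Its *envelope* is $\operatorname{env}A=[A^-,A^+]$. The operations are
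$$A\cup B=\{h\in A\sqcup B:h\ge\max(A^-,B^-)\},$$
$$A\cap B=\{h\in A\sqcup B:h\le\min(A^+,B^+)\},\qquad A^c=\{1-h:h\in A\}.$$
A hesitant fuzzy set on $U$ assigns an element to each $x\in U$, and the operations act pointwise.

Union and intersection are commutative and associative, and they satisfy the De Morgan laws. A union of several elements keeps exactly those entries that are at least the largest of their lower bounds. If $A$ and $B$ have the same envelope, then $A\cup B=A\cap B=A\sqcup B$.

We order intervals by comparing both endpoints. This gives a distributive lattice, and $\operatorname{env}$ carries $\cup$ and $\cap$ to its join and meet.

Put $A\oplus B=(A\cup B)\cap A$, and associate repeated uses of $\oplus$ to the left. The element $A\oplus B$ has the envelope of $A$. In the set convention, the definitions give
$$A\oplus B=A\sqcup(B\sqcap\operatorname{env}A).\tag{1}$$

### 2.2. Inclusion relationships and approximation spaces

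**Definition 2.2.** [12] Let $A$ and $B$ have entries $a_1\ge\dots\ge a_k$ and $b_1\ge\dots\ge b_l$.

(1) $A\subset_pB$ if $A^+\le B^+$.

(2) $A\subset_aB$ if $A^+\le B^+$ and $A^-\le B^-$.

(3) $A\subset_mB$ if $\operatorname{mean}A\le\operatorname{mean}B$.

(4) $A\subset_sB$ if $k\ge l$ and $a_i\le b_i$ for $i\le l$.

(5) $A\subset_tB$ if $k<l$ and $a_i\le b_i$ for $i\le k$.

(6) $A\subset_nB$ if $A^+\le B^-$.

An inclusion between hesitant fuzzy sets must hold at every object. The notation $A=_qB$ means $A\subset_qB$ and $B\subset_qA$.

Let $\#_\lambda A$ be the number of entries of $A$ that are at least $\lambda$. Then $a_i\le b_i$ for all $i\le\min(k,l)$ if and only if
$$\#_\lambda A\le\#_\lambda B\quad\text{for all }\lambda>B^-.\tag{2}$$
Indeed, if $a_i>b_i$, then (2) fails at $\lambda=a_i$. If (2) fails at $\lambda$, then $a_i\ge\lambda>b_i$ for $i=\#_\lambda B+1$.

**Definition 2.3.** [11] Let $r\in\{p,a,m,s,t,n\}$. A *hesitant fuzzy soft $r\beta$-covering approximation space*, or *$T_r$-space*, consists of a universe $U$, hesitant fuzzy sets $F(e)$ indexed by parameters $e$, and an element $\beta$ such that $\beta\subset_r(\bigcup_eF(e))(x)$ for all $x$.

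We say that $x$ *selects* $e$ if $\beta\subset_rF(e)(x)$. We require each object to select some parameter, since its neighborhood is otherwise undefined. The neighborhoods and the approximation operators, denoted by $\widetilde{SN}$ in [11], are
$$N_x=\bigcap\{F(e):x\text{ selects }e\},$$
$$N_+(X)(x)=\bigcup_{y\in U}\big(N_x(y)\cap X(y)\big),\qquad N_-(X)(x)=\bigcap_{y\in U}\big(N_x(y)^c\cup X(y)\big).$$

By the De Morgan laws, $N_-(X)=N_+(X^c)^c$.

**Example 2.4.** Take any $U$, one parameter $e$, and $\beta=\{0\}$. Let $F(e)$ have the constant value $\{1\}$, or $\{1,0.9\}$ when $r=t$. This is a $T_r$-space with $N_x=F(e)$ for all $x$. We call it the *flat space* on $U$.

### 2.3. Laws and their validity

**Definition 2.5.** *Pure terms* are built from variables by $\cup$, $\cap$ and complement. *Rough terms* may also use $N_+$, $N_-$ and $H^\emptyset$. A *law* is a statement
$$\text{if }\sigma_1\subset_{q_1}\tau_1,\ \dots,\ \sigma_k\subset_{q_k}\tau_k,\text{ then }\sigma_0\subset_{q_0}\tau_0,$$
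where $k\ge0$ and the $\sigma_i,\tau_i$ are terms.

(1) A pure law is *valid* if it holds for all assignments of hesitant fuzzy sets to its variables.

(2) A rough law is *valid in $T_r$* if it holds for all assignments in all $T_r$-spaces.

As in [11], $H^\emptyset$ is any hesitant fuzzy set whose entries are all $0$, so its multiplicities are part of the assignment. Our proofs are unchanged if one fixes $H^\emptyset(x)=\{0\}$. An invalid pure law fails at a single object, so its variables may be taken to range over elements.

**Example 2.6.** The statement "if $A\subset_mB$, then $A\cap B\subset_mB$" is a valid pure law [12]. Items (1)–(5) and (8) of Propositions 4.3 and 4.4 in [11] are conjunctions of rough laws.

### 2.4. Reviews of decision problems

A problem is $\Sigma^0_1$-complete if it is many-one equivalent to the halting problem, and $\Pi^0_1$-complete if its complement is. A $\Pi^0_1$-complete set of laws is not recursively enumerable. Hence no effective system of axioms and rules derives exactly these laws.

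An Ackermann-complete problem is decidable, but not in primitive recursive time. For this class, completeness refers to primitive recursive reductions.

A *vector addition system with states* is a finite automaton whose transitions add integers to counters. The counters must remain nonnegative.

**Theorem 2.7.** The following results are known.

(1) [14] The existence of a zero of an integer polynomial is $\Sigma^0_1$-complete over $\mathbb Z$, and also over $\mathbb N$.

(2) [1, 16] The same problem over $\mathbb Q$ is undecidable [16]. Moreover, $\mathbb Z$ is Diophantine in $\mathbb Q$ [1], so this problem is $\Sigma^0_1$-complete.

(3) [19] The ordered field $\mathbb R$ has effective quantifier elimination.

(4) [5, 9, 10] Reachability between two configurations of a vector addition system with states is Ackermann-complete.

(5) [4] It is EXPTIME-complete to decide whether a modal formula holds at all worlds of some reflexive Kripke model. By filtration, the model may be taken finite.

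**Proposition 2.8.** (1) In each setting of Table 1, the invalid laws are recursively enumerable.

(2) From an integer polynomial $f$ one can compute a system $\mathcal E_f$ of equations of the forms
$$x_i=1,\qquad x_i=x_j,\qquad x_i+x_j=x_l,\qquad x_ix_j=x_l,$$
with distinct indices in each equation, that has the following property over both $\mathbb Z$ and $\mathbb Q$. A zero of $f$ yields a positive solution of $\mathcal E_f$, and any solution of $\mathcal E_f$ yields a zero of $f$.

***Proof*** (1) Fix the numbers of objects and parameters and the lengths of all given elements. The existence of a counterexample is then a first-order sentence about $\mathbb R$, which is decidable by Theorem 2.7 (3). Try all sizes in turn.

(2) Replace each unknown of $f$ by a difference of two unknowns. Move the negative monomials of $f=0$ to the other side and add $1$ to both sides. Give each subexpression its own unknown, and use copies $x_i=x_j$ to make indices distinct. ■

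## 3. Laws of hesitant fuzzy sets

### 3.1. Laws of arrays without the mean

**Proposition 3.1.** In the array convention, an invalid pure law with $n$ variables has a counterexample with $O(n^2)$ distinct entries. All six inclusions are allowed here.

***Proof*** Push complements down to the variables, so that terms are built by $\cup$ and $\cap$ from the $2n$ *literals* $X_i,X_i^c$.

Fix a counterexample. Let $V$ consist of $0,\frac12,1$ and the bounds of the literals. If the conclusion fails through an entrywise inequality $a_i>b_i$, add $a_i,b_i,1-a_i,1-b_i$ to $V$. Then $V$ is symmetric about $\frac12$ and $|V|\le4n+7$.

A *gap* is an open interval between consecutive points of $V$. Each operation keeps or discards all entries in a gap. Thus the part of a term in a gap is a nonnegative integer combination of the parts of the literals in that gap. The coefficients depend only on the bounds of the literals.

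Take a gap $(v,v')$ below $\frac12$. Let $h_1>\dots>h_\ell$ be the distinct entries of the literals in it, and put $h_{\ell+1}=v$. We may assume $\ell\ge2$. Let $c_j\in\mathbb N^{2n}$ count, for each literal, its entries in the gap that are at least $h_j$. The vector of the sums of the entries in the gap is
$$v\,c_\ell+\sum_{j=1}^{\ell}(h_j-h_{j+1})\,c_j .$$

By Carathéodory's theorem, the weights $h_j-h_{j+1}$ with $j<\ell$ can be replaced by nonnegative weights, at most $2n+1$ of them nonzero, with the same total and the same weighted sum. The new weights are the consecutive differences of numbers
$$h_1=h_1'\ge\dots\ge h_\ell'=h_\ell,$$
which take at most $2n+2$ values. Move each entry $h_j$ to $h'_j$, and each entry $1-h_j$ to $1-h'_j$.

Doing this in every gap defines a nondecreasing map $g$ on the entries. It fixes $V$, maps each gap into itself and commutes with $h\mapsto1-h$. The new value of each term is therefore the image under $g$ of its old value.

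Lengths and bounds are unchanged. The sum of each literal in each gap is unchanged, so the means of all terms are unchanged. Entrywise inequalities persist because $g$ is nondecreasing. The conclusion still fails, because any entries witnessing its failure lie in $V$. ■

A *pattern* is a finite chain of positions, together with a nonempty set of occupied positions for each variable. Reversal of the chain stands for $h\mapsto1-h$. A pattern determines the positions of the bounds of every term. The multiplicity of a term at a position is then a linear form in the multiplicities of the variables, with coefficients at most the size of the term.

**Theorem 3.2.** Validity is coNP-complete for each of the following classes.

(1) Pure laws without $\subset_m$, in the array convention.

(2) Pure laws using only $\subset_p,\subset_a,\subset_n$, in either convention.

***Proof*** (1) To certify invalidity, guess a pattern with $O(n^2)$ positions, which suffices by Proposition 3.1. The pattern decides all inclusions $\subset_p,\subset_a,\subset_n$.

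By (2), each inclusion $\subset_s$ or $\subset_t$ becomes a system of homogeneous linear inequalities in the positive multiplicities. If the conclusion is of this kind, guess which inequality fails. Linear programming decides rational solvability in polynomial time, and a rational solution scales to an integer one.

For hardness, take a Boolean formula in conjunctive normal form. Obtain $\sigma$ by replacing its literals $x_i,\neg x_i$ by variables $X_i,Y_i$, and its connectives by $\cap,\cup$. Consider the law
$$\sigma\subset_p\bigcup_i(X_i\cap Y_i).$$
A satisfying assignment gives a counterexample with values $\{0\}$ and $\{1\}$. Conversely, in a counterexample the literals with upper bound at least $\sigma^+$ form a consistent set that meets every clause.

(2) These laws depend only on envelopes, so the convention is irrelevant. The proof of (1) applies. ■

### 3.2. Laws of sets without the mean

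This subsection uses the set convention. Put $w(A)=|A|-1$.

Call a condition on elements *definable* if it says that auxiliary elements exist which satisfy a given finite list of inclusions between pure terms, none of them $\subset_m$. Definable conditions may serve as hypotheses of a law, because a counterexample chooses the auxiliary elements freely at each object.

**Proposition 3.3.** Each of the following conditions is definable.

(1) $A=B$; and $|A|=1$.

(2) $|A|\ge|B|$.

(3) $w(A)+w(B)=w(C)$.

(4) $w(A)=1$.

(5) Any finite system of linear equations with integer coefficients in numbers $w(A_i)$ and auxiliary natural numbers.

***Proof*** (1) These conditions are $A=_sB$ and $A\subset_nA$.

(2) Use $A\subset_sC$ and $C^c\subset_sB$, which imply $|A|\ge|C|\ge|B|$. Conversely, take $C=\{1,1-\delta,\dots,1-w(B)\delta\}$ for a small $\delta>0$. This works because only the first entry of $A$ can be $1$, and only the last entry of $B$ can be $0$.

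(3) Every element $D$ and singleton $K=\{h\}$ satisfy
$$w(D\cap K)+w(D\cup K)=w(D\oplus K).$$
If $h\in\operatorname{env}D$, the two elements on the left cover $D\sqcup K$ and share only $h$. Otherwise they are $D$ and $K$ in some order, and $D\oplus K=D$.

So we require $|K|=1$, $|D\cap K|=|A|$, $|D\cup K|=|B|$ and $|D\oplus K|=|C|$. When the equation in (3) holds, take $h=\frac12$. Let $D$ consist of $h$, $w(A)$ smaller numbers and $w(B)$ larger numbers.

(4) Require $|K|=1$, $K\subset_tA$ and $w(A)+w(A)=w(A\oplus K)$. These give $w(A)\ge1$ and $2w(A)\le w(A)+1$. Conversely, place $K$ between the two entries of $A$.

(5) Move negative terms to the other side and apply (1)–(4) repeatedly. ■

**Theorem 3.4.** In the set convention, validity of pure laws without $\subset_m$ is Ackermann-complete.

***Proof*** We reduce reachability and invalidity to each other, and apply Theorem 2.7 (4).

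(i) *From reachability to invalidity.* Build the initial and final counter values into the automaton, and split its transitions into unit steps without loops. Then encode its states as further counters. The problem now asks whether $b\in\{0,1\}^d$ can be reached from $a\in\{0,1\}^d$ inside $\mathbb N^d$ by adding vectors $v_1,\dots,v_k\in\{-1,0,1\}^d$.

Put $v_{k+1}=a$ and $v_{k+2}=-b$. Call a word in $v_1,\dots,v_{k+2}$ *good* if its prefix sums are nonnegative, its total is zero, and it uses each of $v_{k+1},v_{k+2}$ exactly once. Moving $v_{k+1}$ to the front and $v_{k+2}$ to the end keeps a word good. So $b$ is reachable if and only if a good word exists.

Take variables $G,X_1,\dots,X_{k+2}$ and the hypotheses
$$w(G)=1,\qquad X_j=_aG,\qquad w(X_{k+1})=w(X_{k+2})=2,$$
$$w\Big(\bigcup_jX_j\Big)-1=\sum_j\big(w(X_j)-1\big).$$
The last equation says that no two of the $X_j$ share an entry in $(G^-,G^+)$. Read these entries in descending order, writing $v_j$ for an entry of $X_j$. This produces a word that uses $v_{k+1}$ and $v_{k+2}$ once each, and every such word arises in this way.

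For each coordinate $i$, add the hypothesis
$$G\cup\bigcup\{X_j:v_j(i)=-1\}\ \subset_s\ G\cup\bigcup\{X_j:v_j(i)=1\}.$$
For sets with a common envelope, $A\subset_sB$ forces $|A|=|B|$, since the $|B|$-th entry of $A$ is at most $B^-=A^-$. By (2), the hypothesis therefore says that coordinate $i$ has nonnegative prefix sums and total zero.

Take the conclusion $G\subset_nG$, which is false whenever $w(G)=1$. The law is invalid exactly when a good word exists.

(ii) *From invalidity to reachability.* Given an assignment, let $0=\mu_1<\dots<\mu_\ell=\frac12$ include $\min(h,1-h)$ for every entry $h$. Encode the assignment by a word of length $\ell$. For each subterm $\sigma$, the $j$-th letter records which of $\mu_j$ and $1-\mu_j$ belong to $\sigma$, and which exceed $\sigma^-$.

Correctness of such a word is a first-order property of its ordered positions. So are the inclusions $\subset_p,\subset_a,\subset_n$ and their negations. By Büchi's theorem [3], a finite automaton checks all these conditions. Its construction is primitive recursive.

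We add counters for $\subset_s$ and $\subset_t$. To compare two lengths, the automaton counts both while reading. At the end it decrements the two counters together, allowing extra decrements of the larger one, and must reach zero. A strict comparison requires at least one extra decrement. A failure of (2) in the conclusion is checked in the same way at a guessed $\lambda$.

It remains to check (2) for a hypothesis with sides $\sigma,\tau$. Put $\varepsilon(h)=\mathbf 1_\tau(h)-\mathbf 1_\sigma(h)$ for $h>\tau^-$, and $\varepsilon(h)=0$ otherwise. Condition (2) says that
$$D(\lambda)=\sum_{h\ge\lambda}\varepsilon(h)\ge0\quad\text{for all }\lambda.$$
One counter starts at zero and runs through $D(1-\mu_1),\dots,D(1-\mu_\ell)$. A second starts at a guessed value for $D(\mu_1)$ and subtracts $\varepsilon(\mu_1),\dots,\varepsilon(\mu_{\ell-1})$ in turn. The guess is correct exactly when the two counters finish equal, which is checked at the end. Nonnegativity of the counters is then exactly (2).

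The resulting system reaches its final state with all counters zero if and only if the law is invalid. ■

### 3.3. Laws of the mean inclusion

Torra's union discards entries, and in the set convention it also merges them. The next proposition shows that exact sums can nevertheless be expressed by terms.

**Proposition 3.5.** Fix a convention and $k\ge1$. One can construct terms $S_J$ in $\cup$ and $\cap$, one for each $J\sqsubset\{1,\dots,k\}$, with two properties.

(1) For every assignment there are a nonempty array $P_0$ and possibly empty arrays $P_1,\dots,P_k$, called *pieces*, such that each $S_J$ is the sum with multiplicities of $P_0$ and the $P_j$ with $j\in J$.

(2) Let $n_1,\dots,n_k$ be positive multiples of $6$, and let $c_1,\dots,c_k\in[\frac12,\frac12+\frac1{16k}]$. For some assignment, $P_0$ has length $12k$ and mean $\frac12$, while each other $P_j$ has length $n_j$ and mean $c_j$.

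***Proof*** *Array convention.* Take variables $G,V_0,\dots,V_k$. Put $P_j=G\oplus V_j$ and $S_J=P_0\cup\bigcup_{j\in J}P_j$.

(1) All the $P_j$ have the envelope of $G$, so their union is their sum.

(2) Put $n_0=12k$, $c_0=\frac12$ and $G=\{0,1\}$. Let $V_j$ consist of $n_j-3$ copies of $(n_jc_j-2)/(n_j-3)$, a number in $(0,1)$. Then $P_j=V_j\sqcup\{0,1,1\}$ has the required length and mean.

*Set convention.* Take variables $G,V_1,\dots,V_{4k-1}$, and put $W_i=V_1\cup\dots\cup V_i$. Let
$$P_0=G\oplus(W_2\oplus W_1)\oplus(W_4\oplus W_3)\oplus\dots\oplus(W_{4k-2}\oplus W_{4k-3}).$$
Obtain $S_J$ from $P_0$ by appending $\oplus\,W_{2j-1}\oplus W_{4k-2j+1}$ for each $j\in J$.

(1) For odd $i$, let $D_i=(W_i\sqcap\operatorname{env}G)\setminus P_0$. Suppose that $h$ belongs to both $W_i$ and $W_{i'}$, where $i<i'$ are odd. Since $W_i\subset_aW_{i+1}\subset_aW_{i'}$,
$$W_{i+1}^-\le W_{i'}^-\le h\le W_i^+\le W_{i+1}^+ .$$
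By equation (1), $h\in W_{i+1}\oplus W_i$. Hence $h\in P_0$ whenever $h\in\operatorname{env}G$. The sets $D_i$ are therefore pairwise disjoint, and we may take $P_j=D_{2j-1}\sqcup D_{4k-2j+1}$.

(2) Choose all entries of $V_i$ at distance less than $\frac1{8k}$ from $\frac i{4k}$. Then $W_i=V_i$ and $W_{i+1}\oplus W_i=V_{i+1}$.

For even $i$, give $V_i$ six entries with mean $\frac i{4k}$. For $i\in\{2j-1,4k-2j+1\}$, give it $n_j/2$ entries with mean $\frac i{4k}+c_j-\frac12$. Let $G$ have six entries, symmetric about $\frac12$, including $0$ and $1$, and each at distance less than $\frac1{8k}$ from $0$ or $1$. Then $P_0$ consists of $G$ and the $V_i$ with even $i$, and all lengths and means are as required. ■

**Theorem 3.6.** There are computable translations with the following properties.

(1) In either convention, an integer polynomial $f$ translates into a law in $\cup$, $\cap$ and $\subset_m$ alone that is invalid if and only if $f$ has a rational zero.

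(2) In the array convention, any pure law translates into an integer polynomial that has a rational zero if and only if the law is invalid.

(3) In the set convention, $f$ also translates into a pure law that is invalid if and only if $f$ has an integer zero.

***Proof*** (1) Apply Proposition 3.5 with pieces named $C$, $D$, and $A_i,B_i$ for each unknown $x_i$ of $\mathcal E_f$. Let $k$ be the number of these pieces. We denote $S_J$ by listing the pieces of $J$ in angle brackets, so that $\langle\,\rangle=P_0$.

The conclusion of the law is $\langle D\rangle\subset_m\langle D,C\rangle$. Its hypotheses are
$$\langle C\rangle=_m\langle\,\rangle,\qquad\langle A_i\rangle=_m\langle\,\rangle,\qquad\langle D,B_i\rangle=_m\langle D\rangle,\tag{3}$$
$$\langle D,C,A_i,B_i\rangle=_m\langle D,C\rangle,\tag{4}$$
together with one hypothesis from Table 2 for each equation of $\mathcal E_f$.

**Table 2.** Equations and their hypotheses.

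| Equation | Hypothesis |
|---|---|
| $x_i=1$ | $\langle D,A_i\rangle=_m\langle D,C\rangle$ |
| $x_i=x_j$ | $\langle D,A_i\rangle=_m\langle D,A_j\rangle$ |
| $x_i+x_j=x_l$ | $\langle D,A_i,A_j\rangle=_m\langle D,A_l\rangle$ |
| $x_ix_j=x_l$ | $\langle D,A_i,A_l,B_j\rangle=_m\langle D,A_i\rangle$ |

Consider a counterexample. Let $\alpha$ be the mean of $P_0$, and let $\gamma$ and $\nu$ be the mean and the length of $\langle D\rangle$. By (3), the pieces $C$ and $A_i$ are empty or have mean $\alpha$, and the pieces $B_i$ are empty or have mean $\gamma$. The failure of the conclusion gives $|C|>0$ and $\alpha<\gamma$.

Put $x_i=|A_i|/|C|$ and $y_i=|B_i|/\nu$. Suppose that we add to $\langle D\rangle$ pieces of mean $\alpha$ with total length $x|C|$, and pieces of mean $\gamma$ with total length $y\nu$. The resulting mean is
$$\frac{\alpha x|C|+\gamma(1+y)\nu}{x|C|+(1+y)\nu},$$
which is a strictly decreasing function of $x/(1+y)$.

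Thus (4) says that $(1+x_i)/(1+y_i)=1$, that is, $y_i=x_i$. The first three hypotheses in Table 2 express their equations directly. The fourth says that $(x_i+x_l)/(1+x_j)=x_i$, that is, $x_l=x_ix_j$. So $\mathcal E_f$ has a rational solution.

Conversely, take a positive rational solution of $\mathcal E_f$ with common denominator $d$. Use Proposition 3.5 (2) with the following data.

- The pieces $C$ and $A_i$ have mean $\frac12$ and lengths $6d$ and $6dx_i$.
- The piece $D$ has mean $\frac12+\frac1{16k}$ and length $12k(2d-1)$. Hence $\nu=24kd$ and $\frac12<\gamma<\frac12+\frac1{16k}$.
- The piece $B_i$ has mean $\gamma$ and length $\nu x_i$.

By the same calculation, all hypotheses hold and the conclusion fails.

(2) By Proposition 3.1, finitely many patterns suffice. For a fixed pattern, a counterexample consists of real values for the positions and positive integer multiplicities. These must satisfy a Boolean combination of polynomial inequalities.

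The condition is unchanged when all multiplicities are multiplied by one positive number. So we may allow positive rational multiplicities. Eliminate the real unknowns by Theorem 2.7 (3). What remains is a condition on rational unknowns, built by conjunction and disjunction from polynomial conditions $g=0$ and $g>0$.

By Lagrange's four-square theorem, a rational number $g$ is positive if and only if $g\cdot(z_1^2+\dots+z_4^2)=1$ has a rational solution. Sums of squares and products now combine all conditions and all patterns into one equation.

(3) Add to the law in (1) the hypotheses that $|C|=6$ and that $6$ divides each $|A_i|$. They are definable by Proposition 3.3 (5), since
$$|C|=w(\langle C\rangle)-w(\langle\,\rangle),\qquad |A_i|=w(\langle A_i\rangle)-w(\langle\,\rangle).$$
They make every $x_i$ an integer. The counterexample constructed in (1) satisfies them when $d=1$. ■

**Theorem 3.7.** Fix either convention and a nonempty collection of the six inclusions. Validity of the pure laws using these inclusions is decidable if and only if $\subset_m$ is not among them. Otherwise it is $\Pi^0_1$-complete.

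***Proof*** Decidability follows from Theorems 3.2 and 3.4. Completeness follows from Theorem 3.6 (1), Theorem 2.7 (2) and Proposition 2.8 (1). ■

For arrays, Theorem 3.6 (2) shows that any proof of this undecidability also settles Hilbert's tenth problem over $\mathbb Q$. For sets with all six inclusions, Theorem 3.6 (3) gives $\Pi^0_1$-completeness from Theorem 2.7 (1) alone.

## 4. Laws of hesitant fuzzy soft β-covering approximation spaces

### 4.1. Envelopes of hesitant fuzzy soft β-neighborhoods

In Sections 4.1 and 4.2, the kind $r$ is arbitrary in the array convention, and $r\in\{p,a,n\}$ in the set convention.

Table 3 attaches to $r$ and $\beta$ two families $\mathcal M\sqsubset\mathcal P$ of intervals $[l,u]$. Both are upward closed and closed under binary meets.

**Table 3.** The families $\mathcal P$ and $\mathcal M$, where $b=\operatorname{mean}\beta$.

| $r$ | $\mathcal P$ | $\mathcal M$ |
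|---|---|---|
| $p$ | $u\ge\beta^+$ | same as $\mathcal P$ |
| $a$ | $l\ge\beta^-$ and $u\ge\beta^+$ | same as $\mathcal P$ |
| $m$, with $b<1$ | $u\ge b$ | $l\ge b$ |
| $m$, with $b=1$ | $l=1$ | same as $\mathcal P$ |
| $s$ | $l\ge\beta^-$ and $u\ge\beta^+$ | $l=1$ |
| $t$ | $u\ge\beta^+$ | empty |
| $n$ | $l\ge\beta^+$ | same as $\mathcal P$ |

**Theorem 4.1.** Consider two conditions on an interval-valued matrix $R$ over $U$.

(R1) $R(x,x)\in\mathcal P$ for all $x$.

(R2) If $R(x,y)\in\mathcal M$, then $R(y,z)\le R(x,z)$ for all $z$.

They characterize the envelopes of neighborhoods in the following sense.

(1) In every $T_r$-space, $R(x,y)=\operatorname{env}N_x(y)$ satisfies (R1) and (R2).

(2) Every matrix satisfying (R1) and (R2) arises in this way from a $T_r$-space with the same families $\mathcal P$ and $\mathcal M$.

For $r\in\{p,a,t,n\}$, part (1) follows from [11, Section 3.2].

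***Proof*** (1) If $x$ selects $e$, then $\operatorname{env}F(e)(x)\in\mathcal P$. Taking meets gives (R1).

If $\operatorname{env}F(e)(y)\in\mathcal M$, then $y$ selects $e$. This is immediate except when $r=s$. In that case $F(e)(y)$ consists of ones, all of which survive in $(\bigcup_{e'}F(e'))(y)$. This union has at most $|\beta|$ entries by the covering condition, so $\beta\subset_sF(e)(y)$.

Now let $R(x,y)\in\mathcal M$. Every $e$ selected by $x$ has $\operatorname{env}F(e)(y)\ge R(x,y)$, and hence is selected by $y$. This gives (R2).

(2) When $r\in\{s,t\}$, replace $\beta$ by $(\beta^+,\beta^-,\dots,\beta^-)$ of length $k=|U|+2$. Call an element $A$ *accepted* if $\beta\subset_rA$, and *rejected* otherwise.

Every $[l,u]\notin\mathcal M$ is the envelope of a rejected element. Every $[l,u]\in\mathcal P$ is the envelope of an accepted element, except when $r=m$ and $l<u=b<1$. The elements are chosen as follows.

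- For $r\in\{p,a,n\}$, use the set $\{l,u\}$.
- For $r=m$, use one $l$ and many copies of $u$ for acceptance, and the reverse for rejection.
- For $r=s$, use the set $\{l,u\}$ for acceptance, and one $u$ with $k$ copies of $l$ for rejection.
- For $r=t$, use one $l$ with $k$ copies of $u$ for acceptance, and the set $\{l,u\}$ for rejection.

For each $x$, take a parameter $e_x$ with $\operatorname{env}F(e_x)(y)=R(x,y)$. Choose $F(e_x)(y)$ accepted exactly when $y=x$ or $R(x,y)\in\mathcal M$. In the exceptional case $R(x,x)=[l,b]$, use two such parameters that differ only at $x$. There they have accepted values with envelopes $[b,b]$ and $[l,1]$, whose meet is $[l,b]$. By (R2),
$$\operatorname{env}N_y(z)=R(y,z)\wedge\bigwedge_{x:\,R(x,y)\in\mathcal M}R(x,z)=R(y,z).$$

Finally, add a parameter whose constant value is $\{1\}$, or $k+1$ ones when $r=t$. It changes no envelope of a neighborhood. The union of all the $F(e)$ now consists of ones at each object. When $r=t$ there are more than $k$ of them. When $r=s$ each parameter contributes at most one, so there are at most $|U|+1\le k$. The covering condition therefore holds. ■

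**Example 4.2.** The law $X\cap N_+(N_+(Y))\subset_pN_+(X)\cup N_+(Y)$ is valid in $T_p$. Let $\lambda$ be the upper bound of its left side at $x$. If $\lambda\le\beta^+$, then (R1) gives $N_+(X)^+(x)\ge\lambda$. If $\lambda>\beta^+$, then (R2) gives $N_+(Y)^+(x)\ge\lambda$.

### 4.2. Decidable laws of the approximation operators

**Theorem 4.3.** For rough laws using only $\subset_p,\subset_a,\subset_n$, validity in $T_r$ is EXPTIME-complete.

***Proof*** Eliminate $N_-$, and let $\Sigma$ be the set of subterms of the law. Only envelopes matter, and
$$\operatorname{env}N_+(\sigma)(x)=\bigvee_y\big(R(x,y)\wedge\operatorname{env}\sigma(y)\big).\tag{5}$$
By Theorem 4.1, we may work with interval-valued variables and matrices satisfying (R1) and (R2).

(i) *A fixed grid suffices.* In a counterexample, the conclusion fails through a strict inequality between two numbers. Let $V$ consist of $0,\frac12,1$, these two numbers, the at most two constants taken from $\beta$ in Table 3, and their reflections in $\frac12$. Then $|V|\le11$. The points and gaps of $V$ divide $[0,1]$ into at most $21$ cells.

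Choose a nondecreasing map $g:[0,1]\to\{0,\frac1{20},\dots,1\}$ whose nonempty fibers are these cells, with $g(0)=0$ and $g(1-h)=1-g(h)$. Apply $g$ to all endpoints and constants. This commutes with the operations and preserves the hypotheses. It also preserves the failure of the conclusion, and both membership and non-membership in $\mathcal P$ and $\mathcal M$.

So we may use only the set $\mathbb I$ of the $231$ intervals with endpoints in the grid. The number of possible pairs $(\mathcal P,\mathcal M)$ is now bounded by a constant. Fix one pair.

(ii) *Types.* A *type* is a map $\theta:\Sigma\to\mathbb I$ that respects $\cup$, $\cap$, complement and $H^\emptyset$, and satisfies the hypotheses of the law. Write $\theta\succeq\eta$ if $\theta(N_+\sigma)\ge\eta(N_+\sigma)$ for all $N_+\sigma\in\Sigma$.

Let $\rho(\theta,\eta)$ be the greatest $I\in\mathbb I$ such that
$$I\wedge\eta(\sigma)\le\theta(N_+\sigma)\quad\text{for all }N_+\sigma\in\Sigma.$$
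It exists by distributivity. For $I\in\mathbb I$, put
$$Q(\theta;\eta,I)=\begin{cases}\rho(\theta,\eta)&\text{if }\theta\succeq\eta,\\ I&\text{if }\theta\not\succeq\eta,\ I\notin\mathcal M\text{ and }I\le\rho(\theta,\eta),\\ [0,0]&\text{otherwise.}\end{cases}$$

Call a set $W$ of types *coherent* if each $\theta\in W$ satisfies $\rho(\theta,\theta)\in\mathcal P$ and
$$\theta(N_+\sigma)=\bigvee_{\eta\in W,\ I\in\mathbb I}\big(Q(\theta;\eta,I)\wedge\eta(\sigma)\big)\quad\text{for all }N_+\sigma\in\Sigma.\tag{6}$$
If $[0,0]\in\mathcal M$, we also require $\theta\succeq\eta$ for all $\theta,\eta\in W$. Since $Q\le\rho$, the right side of (6) never exceeds the left.

We claim that a counterexample exists if and only if some coherent set contains a type violating the conclusion.

Given a counterexample, let $W$ consist of the types $\theta_x$ of its objects. By (5), $R(x,y)\le\rho(\theta_x,\theta_y)$, so $\rho(\theta_x,\theta_x)\in\mathcal P$. By (R2) and (5), $R(x,y)\in\mathcal M$ implies $\theta_x\succeq\theta_y$. In particular, the extra requirement holds when $[0,0]\in\mathcal M$. In all cases,
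$$Q(\theta_x;\theta_y,R(x,y))\ge R(x,y),$$
and (6) follows.

Conversely, given a nonempty coherent $W$, take the universe $W\times\mathbb I$ and put
$$R\big((\theta,I'),(\eta,I)\big)=Q(\theta;\eta,I).$$
Then (R1) holds. For (R2), suppose that $Q(\theta;\eta,I)\in\mathcal M$. This forces $\theta\succeq\eta$, so $\rho(\eta,\zeta)\le\rho(\theta,\zeta)$ for every $\zeta\in W$. We must show that $Q(\eta;\zeta,J)\le Q(\theta;\zeta,J)$.

- If $\theta\succeq\zeta$, the right side is $\rho(\theta,\zeta)$, and the inequality follows.
- If $\theta\not\succeq\zeta$, then $\eta\not\succeq\zeta$. Either the left side is $[0,0]$, or both sides equal $J$.

Give each variable $X$ the value $\theta(X)$ at $(\theta,I)$. By (6) and induction, each $\sigma\in\Sigma$ has the value $\theta(\sigma)$ there. This proves the claim.

(iii) *The algorithm.* There are at most $231^{|\Sigma|}$ types. Start with all of them, or with each $\succeq$-equivalence class in turn if $[0,0]\in\mathcal M$. Repeatedly delete a type that violates $\rho(\theta,\theta)\in\mathcal P$ or (6). No member of a coherent subset is ever deleted, so the process ends with the greatest coherent subset. This takes exponential time.

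(iv) *Hardness.* Let $\varphi$ be a modal formula in $\neg,\wedge,\Diamond$. Take a variable $Z$ and a variable $X_\psi$ for each subformula $\psi$. The conclusion is $Z\subset_pH^\emptyset$. The hypotheses, for the relevant subformulas, are
$$X_\psi\subset_pZ,\qquad Z\subset_pX_\varphi,\qquad X_{\psi\wedge\chi}=_pX_\psi\cap X_\chi,$$
$$X_\psi\cup X_{\neg\psi}=_pZ,\qquad X_\psi\cap X_{\neg\psi}\subset_pH^\emptyset,\qquad X_{\Diamond\psi}=_pX_\psi\cup N_+(X_\psi).$$

From a counterexample, form a Kripke model on $\{x:Z^+(x)>0\}$. Let $x$ see $y$ if $x=y$ or $N_x(y)^+>0$. Declare a letter $\psi$ true at $x$ when $X_\psi^+(x)>0$. By induction the same rule describes every subformula, so $\varphi$ holds everywhere.

Conversely, let $\varphi$ hold everywhere in a finite reflexive model. Put $R=[1,1]$ on the diagonal, $[\frac12,\frac12]$ on the other edges, and $[0,0]$ elsewhere. With $\beta=\{1\}$, conditions (R1) and (R2) hold. Put $Z=\{\frac12\}$, and let $X_\psi$ be $\{\frac12\}$ where $\psi$ holds and $\{0\}$ elsewhere. This is a counterexample. Theorem 2.7 (5) completes the proof. ■

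### 4.3. Undecidable laws of the approximation operators

From now on, $r$ is any of the six kinds.

**Theorem 4.4.** Work in the array convention.

(1) For each $q\in\{m,s,t\}$, validity in $T_r$ of a single inclusion $\sigma\subset_q\tau$, with no hypotheses, is $\Pi^0_1$-complete.

(2) Let $\preccurlyeq$ be any reflexive and antisymmetric relation on elements, extended pointwise. The rough laws written with $\preccurlyeq$ alone that are valid in $T_r$ are not recursively enumerable.

***Proof*** Call a term *null* if all its entries are always $0$. For variables $Y_1,\dots,Y_k$, put
$$n_i=|\{y\in U:Y_i^-(y)=0\}|,\qquad\kappa=\sum_{y\in U}|H^\emptyset(y)|>0.$$
Say that a pair $(\sigma,\tau)$ of null terms *represents* a polynomial $f$ if
$$|\sigma(x)|-|\tau(x)|=\kappa f(n_1,\dots,n_k)$$
in every space, under every assignment and at every $x$. We first construct a representing pair for each integer polynomial.

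If $\sigma$ is null, then $N_x(y)\cap\sigma(y)$ consists of $\sigma(y)$ and the zeros of $N_x(y)$. So $N_+(\sigma)$ is null, and
$$|N_+(\sigma)(x)|=c(x)+\sum_{y\in U}|\sigma(y)|,$$
where $c$ does not depend on $\sigma$.

The term $M_i\sigma=(Y_i\cup\sigma)\cap H^\emptyset$ is also null. Its length at $y$ is $c_i(y)+|\sigma(y)|$ if $Y_i^-(y)=0$, and $c_i(y)$ otherwise. Here $c_i(y)$ is the total number of zeros in $Y_i(y)$ and $H^\emptyset(y)$.

It follows that $(N_+(H^\emptyset\cup H^\emptyset),N_+(H^\emptyset))$ represents $1$. If $(\sigma,\tau)$ represents $f$ and $(\sigma',\tau')$ represents $f'$, then

- $(\tau,\sigma)$ represents $-f$;
- $(\sigma\cup\sigma',\tau\cup\tau')$ represents $f+f'$;
- $(N_+(M_i\sigma),N_+(M_i\tau))$ represents $x_if$.

These rules generate all integer polynomials. Moreover, every vector $(n_1,\dots,n_k)\in\mathbb N^k$ occurs in a flat space.

(1) Let $(\sigma,\tau)$ represent $2f^2-1$. Then $\sigma$ is everywhere longer than $\tau$ if $f(n_1,\dots,n_k)\ne0$, and everywhere shorter otherwise. With a new variable $Z$, consider
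$$\sigma\subset_s\tau,\qquad\tau\subset_t\sigma,\qquad\sigma\cup Z\subset_m\tau\cup Z.$$
Each of the first two inclusions is valid exactly when $f$ has no zero in $\mathbb N^k$.

The same is true of the third. Where $Z^-(x)>0$, both sides equal $Z(x)$. Elsewhere they arise from $Z(x)$ by adding zeros. Adding more zeros never raises the mean, and it lowers the mean strictly when $Z(x)=\{0,1\}$. Now apply Theorem 2.7 (1) and Proposition 2.8 (1).

(2) Let $(\sigma,\tau)$ represent $f$. With new variables $Z,Z'$, take the law
$$\text{if }\sigma\preccurlyeq\tau\text{ and }\tau\preccurlyeq\sigma,\text{ then }Z\preccurlyeq Z'.$$
Its hypotheses say that $f(n_1,\dots,n_k)=0$. By antisymmetry, its conclusion fails for suitable $Z,Z'$. So the law is valid exactly when $f$ has no zero in $\mathbb N^k$. ■

Antisymmetry is the property that [11, 12] ask of an inclusion relationship. Part (2) shows that, for these operators, it is incompatible with a complete effective list of laws.

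**Example 4.5.** Let $f=(x_1+1)^3+(x_2+1)^3-(x_3+1)^3$. The proof produces one inclusion $\sigma\subset_s\tau$ in three variables. Its validity is precisely Fermat's last theorem for the exponent $3$.

Theorem 4.4 counts repeated zeros. The last theorem shows that undecidability persists when repetitions are forbidden.

**Theorem 4.6.** In the set convention, validity in $T_r$ of rough laws without $\subset_m$ is $\Pi^0_1$-complete. The constant $H^\emptyset$ is not needed.

***Proof*** Given $f$, we construct a law that is invalid if and only if $\mathcal E_f$ has a positive integer solution. By Theorem 2.7 (1) and Proposition 2.8, this suffices.

Take variables $G$ and $L$, and a variable $X_i$ for each unknown. For each product equation $\pi:x_ix_j=x_l$, take variables $S_\pi$ and $K_\pi$. The conclusion is $G\subset_nG$. Using Proposition 3.3, impose the following hypotheses.

(a) $w(G)=1$, $|L|=1$ and $L^c=_pG^c$. Thus $L=\{G^-\}$ at each object, and the conclusion is false.

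(b) $N_+(L)\subset_pL$. For each $Z$ among $G,X_i,S_\pi$, we require $Z=_aG$ and $N_+(Z)=Z$.

(c) The numbers $w(X_i)$ satisfy the linear equations of $\mathcal E_f$.

(d) For each $\pi:x_ix_j=x_l$,
$$w(S_\pi)=w(X_i),\qquad S_\pi\cup X_l=X_l,\qquad S_\pi=N_+(G\oplus K_\pi).$$

(e) For each such $\pi$ and each $K\in\{L,K_\pi\}$, the element $K$ is a singleton, and there is a singleton $K'$ with
$$L\subset_pK\subset_pK'\subset_pG,\qquad S_\pi\oplus K\oplus K'=S_\pi,$$
$$w\big((S_\pi\cup K)\cap K'\big)=1,\qquad w\big((X_l\cup K)\cap K'\big)=w(X_j).$$

By (b) and (d), $S_\pi\sqsubset X_l$. Write $K=\{h\}$ and $K'=\{h'\}$. Then (e) says that $h<h'$ are consecutive entries of $S_\pi$, and that the entries of $X_l$ cut $[h,h']$ into exactly $w(X_j)$ intervals.

(i) *A solution gives a counterexample.* Take a large flat space, with constant values $G=\{0,\frac12\}$ and $L=\{0\}$. Let $X_i$ be constant, with envelope $[0,\frac12]$ and $w(X_i)=x_i$. Let $S_\pi$ consist of every $x_j$-th entry of $X_l$, starting from $0$. As $y$ runs through $U$, let $K_\pi(y)$ run through all entries of $S_\pi$ except the greatest.

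Every entry of $N_x(y)$ exceeds $\frac12$. Hence $N_+(Z)(x)=\bigcup_yZ(y)$ for each argument $Z$ of $N_+$ in the law. All hypotheses hold.

(ii) *A counterexample gives a solution.* Let $\lambda$ be the least value of $G^-(x)$. Let $\mu$ be the greatest value of $G^+(x)$ among the objects with $G^-(x)=\lambda$. Put $U_0=\{x:G(x)=\{\lambda,\mu\}\}$. For $x\in U_0$, call $y$ a *successor* of $x$ if $N_x(y)^+>\lambda$.

Let $y$ be a successor of $x$. From $N_+(L)\subset_pL$ we get
$$\min\big(N_x(y)^+,G^-(y)\big)\le\lambda.$$
Hence $G^-(y)=\lambda$ and $\lambda<G^+(y)\le\mu$.

Every entry of $N_x(y)\cap G(y)$ above $\lambda$ survives in $N_+(G)(x)=\{\lambda,\mu\}$. Applying this to the greatest entry gives
$$\min\big(N_x(y)^+,G^+(y)\big)=\mu.$$
So $y\in U_0$ and $N_x(y)^+\ge\mu$. Also $N_x(y)$ has no entry in $(\lambda,\mu)$, since such an entry would survive too.

Now let $Z=_aG$ and $x\in U_0$. By (5), $N_+(Z)(x)$ has envelope $[\lambda,\mu]$. Objects that are not successors contribute no entry above $\lambda$. Therefore
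$$N_+(Z)(x)\sqcap(\lambda,\mu)=\bigsqcup_{y\text{ a successor of }x}\big(Z(y)\sqcap(\lambda,\mu)\big).\tag{7}$$

By (b) and (7), every successor $y$ has $X_i(y)\sqsubset X_i(x)$ and $S_\pi(y)\sqsubset S_\pi(x)$. Choose $x\in U_0$ minimizing
$$\sum_i|X_i(x)|+\sum_\pi|S_\pi(x)|.$$
For this $x$, all these inclusions are equalities.

Fix $\pi:x_ix_j=x_l$. By (d) and (7), each entry $h$ of $S_\pi(x)$ in $(\lambda,\mu)$ satisfies $K_\pi(y)=\{h\}$ for some successor $y$. Apply (e) to $K_\pi$ at these objects, and to $L$ at $x$. It follows that $X_l(x)$ cuts every interval between consecutive entries of $S_\pi(x)$ into $w(X_j(x))$ parts.

There are $w(S_\pi(x))=w(X_i(x))$ such intervals. Thus
$$w(X_l(x))=w(X_i(x))\,w(X_j(x)).$$
Together with (c), this shows that the positive integers $w(X_i(x))$ solve $\mathcal E_f$. ■

## 5. Conclusion

Theorems 3.2, 3.4, 3.7, 4.3, 4.4 and 4.6 establish Table 1. For hesitant fuzzy sets alone, an algorithm can complete the list of laws precisely when the mean is omitted. In each of the six approximation spaces of [11], the list can be completed for $\subset_p$, $\subset_a$ and $\subset_n$. It cannot be completed for $\subset_m$, $\subset_s$, $\subset_t$ or any reflexive antisymmetric replacement.

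Two finer questions in the set convention are not treated here. They concern the laws of $\subset_p,\subset_a,\subset_n$ in $T_m$, $T_s$ and $T_t$, and the rough laws of $\subset_s$ or $\subset_t$ taken alone.
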